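# Global convergence and undecidability of exponential-type multiplier methods in constrained non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential-type augmented Lagrangians close the duality gap of non-convex problems under weak assumptions, but they need not have global saddle points. We determine when their multiplier method finds global solutions, with globally solved subproblems, non-decreasing penalty parameters $c_k$ and no safeguard. The kernels are assumed to be bounded below and to have a bounded logarithmic derivative at $+\infty$. An explicit growth condition on $c_k$ is then necessary and sufficient for convergence on all problems whose data are bounded below and whose perturbation function is continuous at zero. For the classical exponential kernel the condition is $c_{k+1}/c_k\to\infty$. Every kernel of the class requires $c_k/(k\log k)\to\infty$, and for one twice differentiable kernel this suffices. If $c_k\to\infty$ and the condition fails, there is a polynomial problem in five variables on which convergence of the exact method from a given multiplier is undecidable. For the classical kernel, with $c_1\ge2$ and bounded ratios $c_{k+1}/c_k$, undecidability occurs even on a polynomial problem with a unique non-degenerate solution and a global saddle point.

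**Keywords:** non-convex optimization; augmented Lagrangian functions; exponential multiplier method; saddle point; undecidability

**AMS Subject Classifications:** 90C26; 90C46; 65K05; 03D35

## 1. Introduction

This article concerns the problem

$$(P)\qquad \min\{f(x): x\in X,\ g_i(x)\le 0,\ i=1,\dots,m\},$$

where $X\subseteq R^n$ is closed, $f$ and $g_i$ are continuous, and the feasible set is non-empty. Its exponential-type augmented Lagrangian is

$$L(x,\lambda,c)=f(x)+\frac1c\sum_{i=1}^m\lambda_i\psi(cg_i(x)),$$

where the kernel $\psi$ is convex and increasing. The classical choice is $\psi(s)=e^s-1$. A pair $(x^*,\lambda^*)$ is a global saddle point at the parameter $c$ if

$$L(x^*,\lambda,c)\le L(x^*,\lambda^*,c)\le L(x,\lambda^*,c)\qquad\text{for all }x\in X,\ \lambda\ge0.$$

Given $\lambda^1>0$, penalty parameters $0<c_1\le c_2\le\cdots$ and tolerances $0\le\varepsilon_k\to0$, the multiplier method chooses $x^k\in X$ and updates the multipliers according to

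$$L(x^k,\lambda^k,c_k)\le\inf_{x\in X}L(x,\lambda^k,c_k)+\varepsilon_k,\qquad \lambda_i^{k+1}=\lambda_i^k\,\psi'(c_kg_i(x^k)).\tag{1.1}$$

The method goes back to Kort and Bertsekas [8]; see also [2]. Its convergence on convex problems was studied by Tseng and Bertsekas [16] and by Polyak and Teboulle [14], and its local convergence by Nguyen and Strodiot [12].

For non-convex problems, Sun et al. [15] obtained global saddle points for four types of augmented Lagrangians, the exponential type under an additional separation condition. Liu and Yang [9] brought these functions into one class. Their zero duality gap theorem covers the exponential type: it suffices that $f$ and $g_i$ be bounded below and that the perturbation function be lower semicontinuous at zero. Their global saddle point theorem leaves this type out. The reason is that a constraint with a zero multiplier disappears from $L$. A global saddle point can therefore exist only if the solution remains globally optimal when its inactive constraints are deleted [6].

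These duality results are meant to support dual methods, and they leave open whether (1.1) actually solves (P). The global convergence theorems known to us either place assumptions on the generated multipliers or modify the iteration, by safeguards or by tying the penalty parameter to the multipliers. See [7,10,17] for general classes of augmented Lagrangians and [3,4] for the quadratic one.

We answer the question for the unmodified iteration and for the kernels described by (B1) and (B2) below. The answer is the condition

$$(G)\qquad \inf_{k\ge1}\ \frac{\psi(\delta c_k)}{c_k}\prod_{j<k}\psi'(-Mc_j)>0\qquad\text{for all }\delta,M>0 .$$

Under (G), the method solves every problem whose data are bounded below and whose perturbation function is continuous at zero. No saddle point is needed, and nothing is assumed about the multipliers. Without (G), the method fails from every starting multiplier on a cubic problem in one variable. In particular, no geometric rule $c_k=\tau^k$ makes the classical method globally convergent, whereas changing the kernel on the negative half-line makes even $c_k=k^2$ sufficient.

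When (G) fails, one may hope to recognize the instances on which the method still works, for example through the existence of a saddle point. We show that no algorithm can recognize them if $c_k\to\infty$, because the exact iteration can carry out arbitrary computations. For the classical kernel with $c_1\ge2$ and bounded ratios $c_{k+1}/c_k$, this happens on a single polynomial problem that satisfies the second-order sufficient conditions of [9] and has a global saddle point at every parameter used. The construction rests on Minsky's counter programs [11] and was suggested by the resemblance between the multiplicative update and Conway's FRACTRAN [5]. A Turing completeness result for a different multiplicative process, the replicator dynamics of games, is given in [1].

Section 2 establishes the convergence criterion and evaluates it for several kernels. Section 3 proves the two undecidability theorems.

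## 2. Exponential-type augmented Lagrangians and global convergence

For $\alpha\in R$, let $G(\alpha)=\{x\in X: g_i(x)\le\alpha,\ i=1,\dots,m\}$ and $v(\alpha)=\inf\{f(x):x\in G(\alpha)\}$. Thus $\mathrm{val}(P)=v(0)$. For $\lambda\ge0$ write $|\lambda|=\sum_i\lambda_i$. We also put

$$S_k=\sum_{j<k}c_j,\qquad \Pi_k(M)=\prod_{j<k}\psi'(-Mc_j),\qquad \Gamma_k(\delta,M)=\frac{\psi(\delta c_k)}{c_k}\,\Pi_k(M).$$

A *run* is a sequence $(x^k,\lambda^k)$ satisfying (1.1). It *solves* (P) if

$$f(x^k)\to\mathrm{val}(P)\qquad\text{and}\qquad\limsup_{k\to\infty}\max_i g_i(x^k)\le0 .$$

Every cluster point of $\{x^k\}$ is then a global solution.

The following conditions on the kernel will be used.

**(B1)** $\psi:R\to R$ is continuously differentiable and strictly convex, $\psi'>0$, $\psi(0)=0$, $\psi'(0)=1$, and $\beta:=-\inf\psi<\infty$.

**(B2)** There is $K>0$ such that $\psi'(s)\le K(\psi(s)+\beta)$ for all $s\ge0$.

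Condition (B1) is assumed throughout. It implies that $\psi(s)\ge s$, and that the positive functions $\psi'$ and $\chi:=\psi+\beta$ tend to zero at $-\infty$. Barrier kernels are not included. The four kernels below are twice continuously differentiable and satisfy both conditions.

*Example 2.1* The classical kernel $\psi_1(s)=e^s-1$.

*Example 2.2* Its quadratic extrapolation: $\psi_2(s)=e^s-1$ for $s\le0$, and $\psi_2(s)=s+s^2/2$ for $s\ge0$.

*Example 2.3* The log-sigmoid kernel $\psi_3(s)=2\log\big((1+e^s)/2\big)$ of [13].

*Example 2.4* The kernel $\psi_4(s)=2s/(2-s)$ for $s\le0$, and $\psi_4(s)=e^s-1$ for $s\ge0$.

For the problem we use the two assumptions of [9].

**Assumption 1** $f_*=\inf_{x\in X}f(x)>-\infty$.

**Assumption 2** $g_*=\inf_{x\in X}\min_ig_i(x)>-\infty$.

If $X$ is compact, both hold and $v$ is lower semicontinuous at zero. Continuity at zero requires in addition that $\mathrm{val}(P)$ be the infimum of $f$ over the strictly feasible points.

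We first show that the multipliers cannot become too large. Set

$$b_k=\frac{|\lambda^k|}{c_k},\qquad E_k=\frac1{c_k}\sum_{i=1}^m\lambda_i^k\chi(c_kg_i(x^k))>0 .$$

Adding $\beta b_k$ to both sides of the inequality in (1.1) gives

$$f(x^k)+E_k\le f(y)+\frac1{c_k}\sum_{i=1}^m\lambda_i^k\chi(c_kg_i(y))+\varepsilon_k\qquad\text{for all }y\in X.\tag{2.1}$$

**LEMMA 2.1** *Suppose that (B2) and Assumption 1 hold and that $c_k\to\infty$. Let $y\in G(\alpha)$, where either $\alpha<0$, or $\alpha=0$ and $c_{k+1}/c_k\to\infty$. Then, in every run, $\{b_k\}$ and $\{E_k\}$ are bounded and $\limsup f(x^k)\le f(y)$.*

*Proof* Choose $r>0$ with $\psi'(-r)\le1/4$. By (B2) and continuity, $\psi'/\chi$ is bounded on $[-r,\infty)$, say by $K_1$. Hence $\psi'\le1/4+K_1\chi$ on $R$, and the update gives

$$|\lambda^{k+1}|\le\tfrac14|\lambda^k|+K_1c_kE_k .$$

From (2.1),

$$f(x^k)+E_k\le f(y)+b_k\chi(c_k\alpha)+\varepsilon_k.\tag{2.2}$$

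Since $f(x^k)\ge f_*$, there is a constant $C$ such that

$$b_{k+1}\le\frac{c_k}{c_{k+1}}\Big[\big(\tfrac14+K_1\chi(c_k\alpha)\big)b_k+C\Big].\tag{2.3}$$

In both cases the coefficient of $b_k$ is eventually at most $1/2$, so $\{b_k\}$ is bounded. If $\alpha<0$, then $\chi(c_k\alpha)\to0$. In the other case (2.3) gives $b_k\to0$. Thus $b_k\chi(c_k\alpha)\to0$, and the remaining assertions follow from (2.2). ∎

The other danger is that a multiplier becomes so small, while its constraint is slack, that it can no longer enforce that constraint. Condition (G) is exactly what prevents this.

**THEOREM 2.1**

(i) *Suppose that (B2), (G) and Assumptions 1 and 2 hold. Suppose also that either (a) $v$ is continuous at zero, or (b) $v$ is lower semicontinuous at zero and $c_{k+1}/c_k\to\infty$. Then every run solves (P).*

(ii) *If (G) fails, there is a problem with $X=[-1,3]$, a cubic objective, one affine constraint and $v$ constant near zero, which no run solves.*

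*Proof* (i) We have $\Pi_k(M)\le\psi'(-Mc_1)^{k-1}\to0$. Therefore (G) forces $c_k\to\infty$. Apply Lemma 2.1 to all strictly feasible points in case (a), and to all feasible points in case (b). It shows that $\{E_k\}$ is bounded and that

$$\limsup f(x^k)\le\mathrm{val}(P).$$

Take $M>|g_*|$, fix $i$, and put $r_k=\lambda_i^k/\Pi_k(M)$. Then

$$\frac{r_{k+1}}{r_k}=\frac{\psi'(c_kg_i(x^k))}{\psi'(-Mc_k)}\ge1 .$$

Suppose that $g_i(x^k)\ge\delta>0$ for infinitely many $k$. For those $k$ the ratio is at least $1/\psi'(-Mc_1)>1$, so $r_k\to\infty$. For the same $k$,

$$E_k\ge\frac{\lambda_i^k\psi(\delta c_k)}{c_k}=r_k\Gamma_k(\delta,M).$$

By (G) the right side tends to infinity, which is a contradiction.

Hence $\limsup g_i(x^k)\le0$ for every $i$. It follows that $\liminf f(x^k)\ge v(\alpha)$ for every $\alpha>0$. Lower semicontinuity of $v$ now gives $\liminf f(x^k)\ge\mathrm{val}(P)$.

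(ii) Since $\Gamma_k>0$, there are $\delta,M>0$ with $\liminf\Gamma_k(\delta,M)=0$. Let

$$f(x)=x^2(2-x),\qquad g(x)=(M+\delta/4)x-2M .$$

Then $g(0)=-2M$ and $g(2)=\delta/2$. So $0$ is the unique solution, and $v=0$ near zero. Choose $y\in(2,3]$ with $g(y)\le\delta$. Then $f(y)<0$.

If a run solves this problem, then $x^k\to0$, and $g(x^k)\le-M$ for large $k$. Hence $\lambda^k\le C\,\Pi_k(M)$ for some $C$, and in particular $\lambda^k\to0$. By (1.1),

$$f(x^k)-\beta b_k\le L(x^k,\lambda^k,c_k)\le f(y)+C\,\Gamma_k(\delta,M)+\varepsilon_k.\tag{2.4}$$

The left side tends to zero, while the right side has lower limit $f(y)<0$. This is impossible. ∎

We now evaluate (G). The last part of the next theorem shows that $\psi_4$ is optimal in the class: it works with every penalty sequence with which any member works.

**THEOREM 2.2**

(i) *For $\psi_1$, condition (G) holds if and only if $c_{k+1}/c_k\to\infty$.*

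(ii) *For $\psi_2$, it holds if and only if $(\log c_{k+1})/c_k\to\infty$.*

(iii) *For $\psi_3$, it never holds.*

(iv) *For every kernel satisfying (B2), condition (G) implies $c_k/(k\log k)\to\infty$. For $\psi_4$ the converse is true.*

*Proof* Each of the conditions mentioned implies $c_k\to\infty$, so we assume this.

(i) Here $\log\Gamma_k=\delta c_k-\log c_k-MS_k+o(1)$. This is bounded below for all $\delta,M$ exactly when $S_k/c_k\to0$. The identity

$$\frac{S_{k+1}}{c_{k+1}}=\frac{c_k}{c_{k+1}}\Big(1+\frac{S_k}{c_k}\Big)$$

shows that the latter is equivalent to $c_{k+1}/c_k\to\infty$.

(ii) Here $\log\Gamma_k=\log c_k-MS_k+O(1)$, so (G) means $S_{k+1}/\log c_{k+1}\to0$. This implies $c_k/\log c_{k+1}\to0$. Conversely, the last relation gives $c_{k+1}/c_k\to\infty$. Then $S_{k+1}/c_k\to1$, and (G) follows.

(iii) Since $\psi_3'<2$, we have $\Gamma_k(\delta,M)\le2\delta\,\Pi_k(M)\to0$.

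(iv) Integrating (B2) gives $\psi(s)\le\beta e^{Ks}$ for $s\ge0$. Convexity gives $s\psi'(-s)\le-\psi(-s)\le\beta$ for $s>0$. Consequently,

$$\log\Gamma_k(\delta,\beta)\le\log\beta+K\delta c_k-\sum_{j\le k}\log c_j .$$

The sum exceeds $k$ for large $k$. As $\delta$ is arbitrary, (G) implies that the sum is $o(c_k)$. In particular $c_k\ge k$ for large $k$. The sum is then at least $\log k!-O(1)$, and so $k\log k=o(c_k)$.

Conversely, let $c_k/(k\log k)\to\infty$. Since $t/\log t$ increases for $t\ge e$, we have $k\log c_k=o(c_k)$. For $\psi_4$, monotonicity of $\{c_k\}$ then yields

$$\log\Gamma_k(\delta,M)\ge\delta c_k-\log c_k-2k\log(1+Mc_k/2)+o(1)\to\infty.\qquad∎$$

Theorems 2.1 and 2.2(i) give a sharp algorithmic counterpart of [9, Theorem 2.1]. *The classical exponential method solves all problems satisfying Assumptions 1 and 2 with $v$ lower semicontinuous at zero if and only if $c_{k+1}/c_k\to\infty$.*

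With slower growth, convergence on an individual problem imposes a global restriction on that problem.

**THEOREM 2.3** *Let $\psi=\psi_1$, $c_k\to\infty$ and $\gamma=\limsup S_k/c_k\in[0,\infty]$. Suppose that Assumption 1 holds, that a strictly feasible point exists, and that $x^k\to x^*$ in some run. Put $J=\{i:g_i(x^*)<0\}$. Then $f(y)\ge f(x^*)$ for every $y\in X$ such that*

$$g_i(y)<\gamma\,|g_i(x^*)|\quad(i\in J),\qquad g_i(y)<0\quad(i\notin J).$$

*Proof* By (2.1),

$$f(x^k)\le f(y)+\frac1{c_k}\sum_i\lambda_i^ke^{c_kg_i(y)}+\varepsilon_k .$$

The terms with $i\notin J$ tend to zero, because $\{b_k\}$ is bounded by Lemma 2.1. For $i\in J$,

$$\log\lambda_i^k=\log\lambda_i^1+\sum_{j<k}c_jg_i(x^j)=(g_i(x^*)+o(1))S_k .$$

Along a subsequence with $S_k/c_k\to\gamma$, the quantity $c_k^{-1}\log\lambda_i^k+g_i(y)$ therefore has a limit in $[-\infty,0)$. These terms also tend to zero, and the assertion follows. ∎

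If $c_{k+1}\le\tau c_k$ for large $k$, where $\tau>1$, then $\gamma\ge1/(\tau-1)$. Hence $\gamma=\infty$ whenever $c_{k+1}/c_k\to1$. The inactive constraints then place no restriction on $y$, just as in the obstruction to saddle points recalled in Section 1.

*Example 2.5* Minimize $x^2(2-x)$ over $X=[-1,3]$ subject to $x-1.9\le0$, and take $c_k=10^k$. The unique solution is $x^*=0$, and $\gamma=1/9$. The point $y=2.1$ has $g(y)=0.2<1.9/9$ and $f(y)<0$. By Theorem 2.3, no run with $\psi_1$ solves this problem. By Theorems 2.1 and 2.2, every run with $\psi_4$ does.

## 3. Undecidability of convergence

In this section the subproblems are solved exactly, that is, $\varepsilon_k=0$. We build problems from finitely many pieces, which the following lemma joins together.

**LEMMA 3.1** *Let $h_0,\dots,h_N:[-1,1]^d\to R^{1+m}$ be polynomial maps with rational coefficients. There is a polynomial map $h=(f,g_1,\dots,g_m)$ with rational coefficients on $X=[-1,N]\times[-1,1]^d$ such that $h(j,\theta)=h_j(\theta)$ for $j=0,\dots,N$, and*

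$$h(u,\theta)\ge h_j(\theta)+(u-j)^2(1,\dots,1)\tag{3.1}$$

*whenever $j$ is a point of $\{0,\dots,N\}$ nearest to $u$.*

*Proof* Let $\ell_j$ be the Hermite polynomials with $\ell_j(i)=\delta_{ij}$ and $\ell_j'(i)=0$ for $i=0,\dots,N$. Put $\tilde h(u,\theta)=\sum_j\ell_j(u)h_j(\theta)$. By Taylor's formula, there is an integer $A$ such that

$$\|\tilde h(u,\theta)-h_j(\theta)\|_\infty\le A(u-j)^2$$

on $X$ for every $j$. The polynomial $p(u)=\prod_{i=0}^N(u-i)$ satisfies $|p(u)|\ge|u-j|/2$ for a nearest $j$. So we may take $h=\tilde h+4(A+1)p(u)^2(1,\dots,1)$. ∎

By (3.1), every minimizer of $L(\cdot,\lambda,c)$ lies on one of the pieces $u=j$, and $v$ is determined by these pieces. The *value* of a piece is the minimum on it of

$$cL=cf+\sum_i\lambda_i\psi(cg_i).$$

The method selects a piece of least value. When we describe a piece, every constraint function not mentioned is zero on it. Such a constraint contributes nothing to the value, and its multiplier does not change.

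**Counter programs.** A two-counter program is a finite list of instructions acting on non-negative integers $n_1,n_2$. An instruction has one of three forms:

- add 1 to $n_j$ and go to a specified instruction;
- if $n_j>0$, subtract 1 from it and go to a specified instruction, and otherwise go to another specified instruction;
- halt.

By Minsky's theorem [11, Chapter 14], there is a program for which the set

$$H=\{n:\text{the program halts when started from }(n_1,n_2)=(n,0)\}$$

is undecidable. Fix such a program.

We rewrite it as a finite directed graph acting on four positive registers $y_b$, where $b\in\{1+,1-,2+,2-\}$. The vertices are called states. An edge $(q,q',b)$ leads from $q$ to $q'$ and is labelled by a register $b$. From a configuration $(q,y)$, the machine takes the edge leaving $q$ whose register is smallest, and adds 1 to that register. We call this the *correct edge*.

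The counters are represented by

$$y_{j+}-y_{j-}=n_j-\tfrac12 .$$

An addition becomes a single edge labelled $j+$. A conditional subtraction becomes two edges. The first is labelled $j-$ and leads to the successor for $n_j>0$. The second is labelled $j+$ and leads to a new state, whose only edge is labelled $j-$ and leads to the successor for $n_j=0$. A halting instruction becomes a *final* state carrying a single loop with an arbitrary label. This machine follows the program, and any two registers that it compares differ by at least $1/2$.

Finally, we take two copies of every state, of parities 0 and 1, and let each edge change the parity. Let $Q$ be the resulting set of states and $\pi(q)$ the parity of $q$. No edge is now a loop, and edges leaving final states end in final states. Given a rational $\eta\in(0,1)$, the input $n$ is represented by the starting state and the registers

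$$y_{1-}=y_{2-}=1+1/\eta,\qquad y_{1+}=y_{1-}+n-\tfrac12,\qquad y_{2+}=y_{2-}-\tfrac12.\tag{3.2}$$

**Arithmetic with multipliers.** We use one constraint for each state, one for each register, and two auxiliary constraints indexed by $w_0,w_1$. A multiplier vector *stores* the configuration $(q,y)$ if

$$\lambda_b=1/y_b\le\eta\ \text{ for every register }b,\qquad\lambda_{w_{\pi(q)}}=1,\qquad1-\eta\le\lambda_{w_{1-\pi(q)}}\le1 .$$

The *register block* of an edge $(r,r',b)$ with $\pi(r)=p$ uses two variables $\theta_1,\theta_2\in[-1,1]$. It sets

$$g_{w_p}=g_b=\theta_1,\qquad g_{w_{1-p}}=\theta_2,$$

and contributes $-\theta_1-\theta_2$ to $f$.

To evaluate it, define

$$D(t)=\sup_{s\in R}\{s-t\psi(s)\},\qquad D_\eta=\sup_{|t-1|\le\eta}D(t).$$

If $\psi'(-c)<1/t<\psi'(c)$, then

$$\min_{|\theta|\le1}\{t\psi(c\theta)-c\theta\}=-D(t),\qquad\text{attained only where }\ t\psi'(c\theta)=1.\tag{3.3}$$

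The function $D$ is convex and is finite on an open interval containing $[1,\infty)$. Moreover $D(1)=0$, and $D(t)>0$ for $t\ne1$. Hence $D$ is strictly increasing on $[1,\infty)$, and $D_\eta\to0$ as $\eta\to0$.

**LEMMA 3.2** *Suppose that $\psi'(-c)<1/(1+\eta)$ and $1/(1-\eta)<\psi'(c)$. Let $\lambda$ store a configuration $(q,y)$ whose correct edge is unique. Then:*

(i) *the register block of every edge has its value in $[-2D_\eta,0]$;*

(ii) *among the edges leaving $q$, the correct edge has the strictly smallest block value;*

(iii) *after the update at the minimizer of that block, the multipliers store the next configuration.*

*Proof* By (3.3), the block has value $-D(\lambda_{w_p}+\lambda_b)-D(\lambda_{w_{1-p}})$. Both arguments lie in $[1-\eta,1+\eta]$, which proves (i).

For an edge leaving $q$, the first argument is $1+1/y_b$ and the second does not depend on the edge. This proves (ii).

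The update divides $\lambda_{w_p}$ and $\lambda_b$ by their sum $1+1/y_b$, and sets $\lambda_{w_{1-p}}$ to 1. Thus the new multipliers are

$$\lambda_b=\frac1{y_b+1},\qquad\lambda_{w_p}=\frac{y_b}{y_b+1}\in(1-\eta,1),\qquad\lambda_{w_{1-p}}=1.$$

The next state has parity $1-p$, so (iii) holds. ∎

The result of this operation depends neither on $c$ nor on the kernel. This allows a simulation for arbitrary penalty sequences.

**THEOREM 3.1** *Suppose that $c_k\to\infty$ and that (G) fails. There is a problem (P) on a box in $R^5$, with rational polynomial data and with $v$ continuous at zero, that has the following property. For a computable sequence of positive rational vectors $\lambda(n)$, every exact run starting from $\lambda(n)$ solves (P) if $n\notin H$, and none does if $n\in H$. In particular, it is undecidable whether the method solves (P) from a given rational multiplier.*

*Proof* The quantity $\Gamma_k(\delta,M)$ increases with $\delta$ and decreases with $M$. So there are rational $\delta,M>0$ with $\liminf\Gamma_k(\delta,M)=0$. Choose a rational $a>1$, and then a rational $\eta>0$, such that

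$$\psi'(-c_1)<1/a,\qquad a<\psi'(c_1),\qquad\eta\le1-1/a,\qquad2D_\eta+\beta\eta<D(a).\tag{3.4}$$

Then $[1-\eta,1+\eta]\subseteq[1/a,a]$. For $t\in[1/a,a]$ and $c\ge c_1$, formula (3.3) applies and its minimizer satisfies $|\theta|\le c_1/c$.

Add one more constraint, indexed by $z$, so that $m=|Q|+7$. Apply Lemma 3.1 with $d=4$ to the following pieces.

- For each edge $(r,r',b)$, an *edge piece*. It contains the register block, and
$$g_r=\theta_3,\qquad g_{r'}=\theta_4,\qquad f=-\theta_1-\theta_2-\theta_3-a\theta_4 .$$
On it, $g_z=-M$ if $r$ is final, and $g_z=0$ otherwise.
- An *infeasible piece*, with $f=-\eta\delta$ and $g_z=\delta$.
- An *interior piece*, with $f=maM\theta_1^2$ and $g_i=-M\theta_1^2$ for all $i$.

On every piece, $f\ge0$ at feasible points. The interior piece contains a feasible point with $f=0$ and strictly feasible points with $f$ arbitrarily close to zero. Since $X$ is compact, $\mathrm{val}(P)=0$ and $v$ is continuous at zero.

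We maintain the following invariant: $\lambda$ stores the current configuration $(q,y)$, $\lambda_q=a$, and all other state multipliers equal 1. Let $\lambda(n)$ be the vector that has this form for the configuration (3.2), with $\lambda_{w_0}=\lambda_{w_1}=1$ and $\lambda_z=\eta$.

On the edge piece $(r,r',b)$, minimization over $\theta_3,\theta_4$ contributes

$$-D(\lambda_r)-aD(\lambda_{r'}/a)$$

to the value. The ensuing update sets $\lambda_r=1$ and $\lambda_{r'}=a$. Put $B=aD(1/a)$. This contribution is $-D(a)-B$ if $r=q$, and is at least $-B$ otherwise. By Lemma 3.2, the correct edge has a smaller value than any other edge leaving $q$, and selecting it preserves the invariant. We distinguish two cases.

*Case 1: no final state has been reached.* By induction $\lambda_z=\eta$. The correct edge has value at most $-D(a)-B$. An edge not leaving $q$ has value at least $-B-2D_\eta-\beta\eta$, which is larger by (3.4).

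The other two pieces have non-negative values. Indeed, $\psi(s)\ge s$ gives $-c\eta\delta+\eta\psi(c\delta)\ge0$. On the interior piece it gives $cL\ge cM\theta_1^2(ma-|\lambda|)\ge0$. Therefore the correct edge is selected, and $\lambda_z$ stays equal to $\eta$.

If $n\notin H$, this continues forever. All four variables satisfy $|\theta_i^k|\le c_1/c_k\to0$, so the run solves (P).

*Case 2: the current state is final.* The correct edge has value at most $-D(a)-B+\lambda_z\psi(-cM)$. Every other edge has value at least $-B-2D_\eta+\lambda_z\psi(-cM)$, and the interior piece has value at least $\lambda_z\psi(-cM)$. Hence the method selects either the correct edge or the infeasible piece. The latter changes only $\lambda_z$. Thus the invariant persists and the state remains final.

Let $n\in H$, so that Case 2 is reached, and suppose that the run solves (P). Then the infeasible piece is selected only finitely often. Hence $g_z(x^k)=-M$ for large $k$, and $\lambda_z^k\le C\,\Pi_k(M)$ for some $C$. All multipliers are bounded, so $b_k\to0$. Comparison with the infeasible piece gives, as in (2.4),

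$$f(x^k)-\beta b_k\le-\eta\delta+C\,\Gamma_k(\delta,M).$$

The left side tends to zero and the right side has lower limit $-\eta\delta$. This contradiction completes the proof. ∎

For a kernel satisfying (B1) and (B2) and a non-decreasing sequence $c_k\to\infty$, there are thus only two possibilities on the class of problems satisfying Assumptions 1 and 2 with $v$ continuous at zero. Either every run solves every problem, or success is undecidable already on one problem of the class.

The problem in Theorem 3.1 has many global solutions. For the classical kernel, undecidability survives uniqueness, second-order sufficiency and the existence of a global saddle point.

**THEOREM 3.2** *Let $\psi=\psi_1$ and $\tau\ge1$. There is a problem (P) on a box $X$, with rational polynomial data, that has the following properties.*

(i) *It has a unique global solution $x^*$, which is interior to $X$. At $x^*$ all constraints are active, their gradients are linearly independent, the Lagrange multiplier is $\lambda^*=(1,\dots,1)$, and the Hessian of $f+\sum_i\lambda_i^*g_i$ is positive definite.*

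(ii) *The pair $(x^*,\lambda^*)$ is a global saddle point of $L$ for every $c\ge2$.*

(iii) *For every $c_1\ge2$, there is a computable sequence of positive rational vectors $\lambda(n)$ with open neighbourhoods $U_n$ such that every exact run with $\lambda^1\in U_n$ and $c_k\le c_{k+1}\le\tau c_k$ satisfies*

$$(x^k,\lambda^k)\to(x^*,\lambda^*)\quad\text{if }n\in H,\qquad\qquad\max_ig_i(x^k)\ge1\ \text{ for all }k\quad\text{if }n\notin H.$$

*Proof* Take $\eta=1/2$, an integer $T\ge\tau+1$, and $d=m=|Q|+6$. Now $D(t)=t-1-\log t$, and Lemma 3.2 applies for all $c\ge2$. In Lemma 3.1, let piece 0 be

$$f=\sum_{i=1}^m(m\theta_i^2-\theta_i),\qquad g_i=\theta_i\quad(i=1,\dots,m).$$

Add one piece for each edge $(r,r',b)$ whose source $r$ is not final. It contains the register block, and its state constraints are as follows:

- $g_{r'}=-T$;
- $g_r$ is an affine function of a coordinate of its own, with range $[1,2T]$;
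- each remaining state constraint equals a coordinate of its own.

The objective on this piece is

$$f=-\theta_1-\theta_2-\sum_{i\in Q\setminus\{r'\}}g_i .$$

*Step 1: two estimates.* Let $c\ge2$ and $\lambda\in(0,1]^m$. Suppose that $\lambda_{w_0},\lambda_{w_1}\ge1/2$ and that at most one state multiplier differs from 1. We claim that

$$\text{every edge piece whose source has multiplier 1 has positive value.}\tag{3.5}$$

The source contributes $e^{cg_r}-1-cg_r\ge e^c-1-c$, and the target contributes at least $-1$. Another state $i$ contributes

$$\lambda_i(e^{cg_i}-1)-cg_i\ge-c(1-\lambda_i),$$

so these states together contribute at least $-c$. The register block contributes at least $-2\max_{[1/2,2]}D>-1$. The total exceeds $e^c-2c-3$, which is positive for $c\ge2$. This proves (3.5).

On piece 0,

$$cL\ge c\sum_i\big(m\theta_i^2-(1-\lambda_i)\theta_i\big)\ge-c/4.\tag{3.6}$$

*Step 2: proof of (i) and (ii).* Let $x^*=(0,0)$. Every edge piece is infeasible. By (3.1), a feasible point $(u,\theta)$ therefore has nearest node 0, and satisfies $\theta\le0$ and $f\ge u^2+m\|\theta\|^2$. So $x^*$ is the unique solution.

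By (3.1), all derivatives with respect to $u$ vanish at $x^*$. The vectors $\nabla g_i(x^*)$ are thus distinct coordinate vectors. Near $x^*$,

$$f+\sum_ig_i\ge u^2+m\|\theta\|^2,$$

with equality at $x^*$. This proves (i).

At $\lambda=\lambda^*$, (3.5) and the first inequality in (3.6) give $L(x,\lambda^*,c)\ge0$ on $X$. Also $L(x^*,\lambda,c)=0$ for all $\lambda$. This proves (ii).

*Step 3: simulation.* At iteration $k$ we require that $\lambda^k$ store the current configuration $(q,y)$, that

$$\lambda_q^k=e^{-\sigma}\quad\text{with }\ c_k\le\sigma\le2Tc_k,$$

and that all other state multipliers equal 1. Let $\lambda(n)$ have this form for the configuration (3.2), with $\lambda_{w_0}=\lambda_{w_1}=1$. For the multiplier of the starting state take a fixed rational number in $(e^{-2Tc_1},e^{-c_1})$.

Suppose that the requirement holds and that $q$ is not final. On an edge piece leaving $q$, the optimal choice is $g_q=\sigma/c_k\in[1,2T]$. The source and the target together contribute

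$$(1-e^{-\sigma}-\sigma)+(e^{-Tc_k}-1)\le1-c_k\le-c_k/2 .$$

This contribution is the same for all edges leaving $q$, and the other states contribute zero. By Lemma 3.2, (3.5) and (3.6), the correct edge $(q,q',b)$ is the unique piece of least value. In particular $g_q(x^k)\ge1$.

The update stores the next configuration. It sets $\lambda_{q'}=e^{-Tc_k}$ and all other state multipliers to 1. Since $c_{k+1}\le Tc_k\le2Tc_{k+1}$, the requirement holds at iteration $k+1$. If $n\notin H$, this continues forever.

*Step 4: convergence after halting.* Suppose that a final state has been reached. All non-final states have multiplier 1, so every edge piece has positive value by (3.5). Piece 0 has value at most zero and is selected. Its minimizer satisfies

$$\lambda_i^{k+1}=\lambda_i^ke^{c_k\theta_i^k}=1-2m\theta_i^k,\qquad0\le\theta_i^k<\frac1{2m}.$$

Thus $\lambda_i^k\le\lambda_i^{k+1}\le1$. The hypotheses of Step 1 persist, and the non-final states keep multiplier 1. Hence piece 0 is selected at all later iterations.

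Each multiplier now increases to a positive limit, so

$$c_k\theta_i^k=\log(\lambda_i^{k+1}/\lambda_i^k)\to0.$$

It follows that $\theta^k\to0$ and $\lambda^k\to\lambda^*$.

*Step 5: nearby starting multipliers.* The values of the pieces are continuous in $\lambda$. For $\lambda^1$ near $\lambda(n)$, the first iteration therefore selects the same edge $(q,q',b)$, and the minimizers of its scalar subproblems remain interior. The update sets $\lambda_{w_{\pi(q')}}$ and all state multipliers except $\lambda_{q'}$ exactly to 1. The other multipliers depend continuously on $\lambda^1$.

Choose $U_n$ so small that, after this iteration:

- the other auxiliary multiplier lies in $(1/2,1)$;
- the register multipliers are below $1/2$, and their reciprocals differ from the unperturbed registers by less than $1/4$;
- $|-\log\lambda_{q'}-Tc_1|<1$.

Since $[Tc_1-1,Tc_1+1]\subseteq[c_2,2Tc_2]$, the requirement of Step 3 holds at iteration 2 for the perturbed registers. From then on the errors in the registers stay constant. Compared registers of the unperturbed machine differ by at least $1/2$, so the same edges are taken. Steps 3 and 4 now give (iii). ∎

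Theorem 3.2 holds simultaneously for all sequences with the given $c_1$ and with $c_k\le c_{k+1}\le\tau c_k$. It therefore covers constant penalty parameters, geometric growth, and every adaptive rule that either keeps the parameter or multiplies it by $\tau$. For each such rule, it is undecidable whether a rational starting multiplier is attracted to the global saddle point.

Nor is there a computable bound, in terms of the rational starting multiplier, on the number of iterations that a convergent run needs to bring the constraint violation below 1. Such a bound would bound the running time of the program on $H$, and would thereby decide $H$.

## References

[1] G.P. Andrade, R. Frongillo, and G. Piliouras, *No-regret learning in games is Turing complete*, in Proceedings of the 24th ACM Conference on Economics and Computation, 2023.

[2] D.P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

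[3] E.G. Birgin, A. De Marchi, and P. Mehlitz, *Elastically safeguarded augmented Lagrangian methods*, preprint (2026), arXiv:2607.02697.

[4] E.G. Birgin, C.A. Floudas, and J.M. Martínez, *Global minimization using an augmented Lagrangian method with variable lower-level constraints*, Math. Program. 125 (2010), pp. 139–162.

[5] J.H. Conway, *FRACTRAN: A simple universal programming language for arithmetic*, in Open Problems in Communication and Computation, T.M. Cover and B. Gopinath, eds., Springer, New York, 1987, pp. 4–26.

[6] M.V. Dolgopolik, *Augmented Lagrangian functions for cone constrained optimization: The existence of global saddle points and exact penalty property*, J. Global Optim. 71 (2018), pp. 237–296.

[7] M.V. Dolgopolik, *Convergence analysis of primal-dual augmented Lagrangian methods and duality theory*, preprint (2024), arXiv:2409.13974.

[8] B.W. Kort and D.P. Bertsekas, *A new penalty function method for constrained minimization*, in Proceedings of the IEEE Conference on Decision and Control, 1972, pp. 162–166.

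[9] Q. Liu and X. Yang, *Zero duality and saddle points of a class of augmented Lagrangian functions in constrained non-convex optimization*, Optimization 57 (2008), pp. 655–667.

[10] H.Z. Luo, X.L. Sun, and D. Li, *On the convergence of augmented Lagrangian methods for constrained global optimization*, SIAM J. Optim. 18 (2007), pp. 1209–1230.

[11] M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[12] V.H. Nguyen and J.J. Strodiot, *On the convergence rate for a penalty function method of exponential type*, J. Optim. Theory Appl. 27 (1979), pp. 495–508.

[13] R.A. Polyak, *Log-sigmoid multipliers method in constrained optimization*, Ann. Oper. Res. 101 (2001), pp. 427–460.

[14] R. Polyak and M. Teboulle, *Nonlinear rescaling and proximal-like methods in convex optimization*, Math. Program. 76 (1997), pp. 265–284.

[15] X.L. Sun, D. Li, and K.I.M. McKinnon, *On saddle points of augmented Lagrangians for constrained nonconvex optimization*, SIAM J. Optim. 15 (2005), pp. 1128–1146.

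[16] P. Tseng and D.P. Bertsekas, *On the convergence of the exponential multiplier method for convex programming*, Math. Program. 60 (1993), pp. 1–19.

[17] C.Y. Wang and D. Li, *Unified theory of augmented Lagrangian methods for constrained global optimization*, J. Global Optim. 44 (2009), pp. 433–458.
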